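# Reward-Predictive Clustering from Finite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

State abstractions let a reinforcement-learning agent carry what it has learned from one input to another. Lehnert, Frank, and Littman (2022) showed that partition refinement converges to a maximally compressed reward-predictive abstraction, provided that every predictor trained along the way is uniformly accurate and the discount factor is below $1/2$. Here, we give a refinement algorithm that needs neither condition. We assume instead that the data explore every action and that a class of binary classifiers can represent the target abstraction. For a target with $K$ latent states, the algorithm returns at most $K$ latent states, which predict rewards and next latent states to accuracy $\varepsilon$ on all but a small fraction of inputs. We also determine how much data this takes. For trajectories from an arbitrary Markov decision process and fixed $K$, on the order of $\varepsilon^{-(K+1)}$ samples are necessary and, up to a logarithm, sufficient. The sample complexity becomes polynomial in all parameters if the transition densities have a bounded moment of any fixed order above two. A bounded second moment does not help.

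## 1 Introduction

Reinforcement learning (RL) systems can solve tasks with very high-dimensional inputs, but they often struggle to re-use what they have learned. One remedy is a *reward-predictive representation*, which compresses each input into a latent state from which future rewards can still be predicted (Lehnert & Littman, 2020). The fewer latent states it uses, the more widely an agent can generalize.

Lehnert et al. (2022) compute such a representation from a fixed data set. Their algorithm repeatedly trains a network to predict the next latent state and splits latent states on which the predictions differ. Their convergence theorem states that the result is approximately reward-predictive and maximally compressed. It requires a discount factor $\gamma<1/2$ and an *$\varepsilon$-perfect assumption*, under which every trained network is accurate at every observed input. Its proof also uses that being within the clustering threshold is a transitive relation on predictions. The theorem does not say how much data is needed, or what happens when a few states are misclassified.

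These questions are difficult because the algorithm generates its own labels. A state misclassified in one round corrupts the labels of its predecessors in the next round, and the corrupted prediction problem may no longer be representable by the network.

In this article, we prove a convergence theorem that accounts for these errors. Our algorithm trains only binary classifiers, and it uses their training objective to certify that a split is safe. It involves no discount factor, no separation between latent states, and no lower bound on how often a latent state is visited. We then prove lower bounds that hold for all algorithms. They show that our dependence on the accuracy is optimal and that the $\varepsilon$-perfect assumption hides a cost exponential in the number of latent states. To our knowledge, these are the first matching bounds for learning such a representation in a general Markov decision process (MDP) when only the target is assumed to be representable.

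## 2 Reward-predictive representations

Consider an MDP with a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $P$, and rewards in $[0,1]$ with mean $r(s,a)$. A *clustering* is a measurable map $c:\mathcal S\to[k]=\{1,\dots,k\}$, and its *partitions* are the sets $c^{-1}(j)$. The row vector $P_c(s,a)$ is the distribution of $c(s')$ when $s'\sim P(\cdot\mid s,a)$. A *latent model* consists of a vector $w_a\in[0,1]^k$ and a row-stochastic $k\times k$ matrix $M_a$ for every action.

**Definition 1 (Reward-predictive clustering).** A state $s$ is *$\varepsilon$-accurate* for a clustering $c$ and a latent model if, for every action $a$,
$$
|r(s,a)-w_a(c(s))|\le\varepsilon
\quad\text{and}\quad
\|P_c(s,a)-M_a(c(s),\cdot)\|_1\le\varepsilon. \tag{1}
$$
Given a state distribution $\mu$, the clustering is *$(\varepsilon,\rho)$-predictive* if, for some latent model, the states that are not $\varepsilon$-accurate have $\mu$-mass at most $\rho$.

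If every state is $0$-accurate, then $c$ is a bisimulation (Givan et al., 2003). The maximally compressed exact representation is the coarsest bisimulation. We allow an exceptional mass $\rho$ because a finite data set can miss rare states.

### 2.1 Predicting successor features and reward sequences

Lehnert et al. (2022) state the transition condition using successor features (SFs). With $\mathbf e_j$ denoting a one-hot row vector, these are
$$
\psi(s,a)=\mathbb E\Big[\sum_{t\ge1}\gamma^{t-1}\mathbf e_{c(s_t)}\;\Big|\;s_1=s,\ a_1=a\Big],
$$
where later actions are uniformly random. A latent model predicts them as $\mathbf e_{c(s)}F_a$, where $F_a=I+\gamma M_aF$, $F=(I-\gamma\overline M)^{-1}$, and $\overline M$ is the average of the matrices $M_a$.

For every $\gamma\in(0,1)$, the SF temporal-difference error and the transition error in (1) agree up to factors depending only on $\gamma$. A single clustering therefore serves all discount factors. Appendix A proves this and derives error bounds for SFs and for reward sequences.

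## 3 Iterative partition refinement

The algorithm receives independent transitions $(s,a,r,s')$. The state $s$ has distribution $\mu$, and the action is drawn from a behaviour policy with $\pi(a\mid s)\ge\beta>0$ for all $s$ and $a$. Neither $\mu$ nor $\pi$ is known. We speak of *trajectory data* if
$$
\Pr(s'\in B)\le2\mu(B)\quad\text{for every measurable }B. \tag{2}
$$
This condition does not restrict the MDP. It holds if each transition is taken from its own trajectory at a geometrically distributed time with continuation probability at least $1/2$. It also holds whenever $\mu$ is stationary for $\pi$.

The algorithm is also given a finite class $\mathcal H$ of binary classifiers, viewed as measurable subsets of $\mathcal S$, and a bound $K\ge2$ on the number of latent states. For $\varepsilon,\rho,\delta\in(0,1)$, set
$$
\xi=\frac{\varepsilon}{60K^2},\qquad \tau=7\xi,\qquad D=\ln\frac{K^2|\mathcal A||\mathcal H|}{\xi\delta}.
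$$
Round $t$ has an error budget $\eta_t>0$, specified in Appendix B. We write $b_t=\eta_1+\dots+\eta_t$ and $b_0=0$. The round starts from a clustering $c_t$ with $t$ partitions and uses a fresh batch of $n_t=\lceil16D/(\beta\xi^2\eta_t)\rceil$ transitions.

### 3.1 Certifying a threshold

A *test* consists of an action $a$ and a label $y$. The label is either the reward or one of the indicators $\mathbf 1[c_t(s')=k]$. For a test and a threshold $\theta$, define
$$
J(U,\theta)=\frac1{n_t}\sum_{i=1}^{n_t}\mathbf 1[a_i=a,\ s_i\in U]\,(y_i-\theta),
\qquad
G(\theta)=\max_{U\in\mathcal H}J(U,\theta), \tag{3}
$$
and let $U_\theta$ be a maximizer. This is a weighted classification problem. Its solution estimates the set of states whose expected label exceeds $\theta$.

If a frequent latent state has an expected label close to $\theta$, then $U_\theta$ may cut through that latent state arbitrarily. The optimal values $G$ reveal this danger: the function $G$ is convex, and it bends where many states have an expected label near the threshold. Let $\Theta$ be the set of multiples of $\tau$ in $[\tau,1-\tau]$. We call $\theta\in\Theta$ *certified* if
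$$
G(\theta-\tau)-2G(\theta)+G(\theta+\tau)\le\Delta_t:=\beta\xi\eta_t/2. \tag{4}
$$

### 3.2 Refining with certified classifiers

Call a set *large* in round $t$ if it contains more than a $2b_t$ fraction of the batch states $s_i$. A partition is split only along a certified threshold, and only if both parts are large. Misclassified states alone therefore cannot create a latent state.

**Algorithm 1 (Certified reward-predictive clustering).** Start with $c_1\equiv1$. For $t=1,\dots,K$:

1. For every test, solve (3) at all multiples of $\tau$ in $[0,1]$ and find the certified thresholds.
2. Look for a test, a certified $\theta$, and an index $j$ such that $c_t^{-1}(j)\cap U_\theta$ and $c_t^{-1}(j)\setminus U_\theta$ are both large. If they exist and $t<K$, obtain $c_{t+1}$ by giving the first set the index $t+1$, and go to the next round.
3. Otherwise, for every test and index $j$, let $v$ be the largest certified $\theta$ for which $c_t^{-1}(j)\cap U_\theta$ is large, or $0$ if there is none. Set $w_a(j)$ to the value $v$ of the reward test for $a$. Set $M_a(j,\cdot)$ to a probability vector closest in $\ell_1$ to the $t$ values of the indicator tests for $a$. Return $c_t$ and this model.

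The algorithm solves $O(|\mathcal A|K^4/\varepsilon)$ classification problems. Its remaining work is polynomial in this number and in the size of the data set.

### 3.3 Convergence to maximally compressed representations

Convergence rests on two properties:

1. Outside a set of mass $b_{t-1}$, the clustering $c_t$ never separates two states that the target clustering merges.
2. Every split separates at least two partitions of the target clustering.

The second property bounds the number of latent states. To maintain the first, we need an assumption about the target alone.

**Assumption 1 (Realizability).** There is a clustering $c^*$ with at most $K$ partitions such that every state is $\xi$-accurate for some latent model $(w^*,M^*)$, and $\mathcal H$ contains every union of partitions of $c^*$.

We fix such a $c^*$ with the fewest partitions and denote their number by $K^*$. For example, suppose a finite class $\Phi$ of representation networks with $K$ outputs contains a bisimulation. The unions of their partitions form a suitable class with $|\mathcal H|\le2^K|\Phi|$, and $K^*$ is at most the size of the coarsest bisimulation.

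How quickly errors spread depends on how strongly transitions can concentrate on a small set. If $P(\cdot\mid s,a)$ has a density $f(s,a,\cdot)$ with respect to $\mu$, define
$$
C_q=\Big(\mathbb E_{s\sim\mu,\,a\sim\pi}\int f(s,a,x)^q\,\mu(dx)\Big)^{1/q},
\qquad C_\infty=\sup f .
$$
For a bound $C$ on $C_q$, let
$$
R=\beta^{-1/(q-2)}(C/\varepsilon)^{q/(q-2)}\ \text{ if }2<q<\infty,
\qquad R=C/\varepsilon\ \text{ if }q=\infty .
$$

**Theorem 1 (Convergence).** *Suppose Assumption 1 holds. In each case below, there are explicit budgets for which Algorithm 1 has the following guarantee. With probability at least $1-\delta$, it returns a clustering with at most $K^*$ partitions that is $(\varepsilon,\rho)$-predictive with the returned model, and that equals a function of $c^*$ outside a set of mass at most $\rho$.*

*(a) For trajectory data from any MDP, the number of transitions used is at most*
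$$
K^{O(K)}\,\frac{D}{\rho\,\beta^K\,\varepsilon^{K+1}}.
$$

*(b) If $C_q\le C$ for some $q\in(2,\infty]$, the number of transitions used is*
$$
O_q\Big(K^{8+5/(q-2)}\,\frac{D}{\beta\varepsilon^2}\Big(\frac1\rho+R\Big)\Big).
$$

Appendix B contains the proof. If uniformly accurate predictors are available, in the spirit of the original theorem, the same argument needs no exceptional set and no condition on the data.

**Proposition 1 (Perfect predictors).** *Suppose every state is $\xi$-accurate for a clustering with $K^*\le K$ partitions. Suppose each test comes with a predictor $\hat m$ satisfying $|\hat m(s)-\mathbb E[y\mid s,a]|\le\xi$ at all states. In Algorithm 1, take $U_\theta=\{\hat m>\theta\}$, certify $\theta$ if $\hat m$ takes no value in $[\theta-2\xi,\theta+2\xi]$, and call every nonempty set large. Then the output has at most $K^*$ partitions, and every state is $\varepsilon$-accurate.*

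## 4 Limits on learning reward-predictive representations

The exponent in Theorem 1(a) comes from a cascade of errors. Suppose a set of mass $p$ is misclassified. Another set, of mass about $p/(\beta\varepsilon)$, may enter it with probability about $\varepsilon$ under a rarely selected action. That is enough for the larger set to be misclassified as well, and this can happen once per latent state. The next theorem shows that no algorithm avoids the cascade, even if it may use many more than $K$ latent states.

**Theorem 2 (Lower bounds).** *Let $K\ge2$, $0<\varepsilon,\rho\le1/(100K)$, $0<\beta\le1/2$, and let $\bar K$ be any positive integer. In each case below, there is a family of finite two-action MDPs with common $\mu$, $\pi$, and $\mathcal H$. In every member, $\mu$ is stationary and Assumption 1 holds with an exact bisimulation. Any algorithm that, on every member, returns an $(\varepsilon,\rho)$-predictive clustering with at most $\bar K$ partitions with probability at least $3/4$ needs more than $n_0$ transitions.*

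*(a) For any integer $d\ge1$, one can take $|\mathcal H|\le2^{d+K}$ and*
$$
n_0=\frac{d}{3200\cdot3^K\,\rho\,\beta^K\varepsilon^{K+1}}.
$$
*For $d=1$, this family has $C_2\le4$.*

*(b) For $q\in(2,\infty]$, $C\ge6$, and $2^K\ge R$, one can take $C_q\le C$, $|\mathcal H|\le2^{K+1}$, and*
$$
n_0=\frac{R}{400\,\kappa\,\beta\varepsilon^2},
$$
*where $\kappa=(12^qK)^{1/(q-2)}$ for finite $q$ and $\kappa=12$ for $q=\infty$.*

*Both bounds hold when $\mu$ and $\pi$ are known. They also hold when the transitions form independent stationary trajectories of any prescribed lengths.*

Appendix C contains the proof. Part (a) matches Theorem 1(a) simultaneously in $\varepsilon$, $\rho$, $\beta$, and $\ln|\mathcal H|$, up to a logarithm and factors depending only on $K$. For $\rho\ge1/R$, which includes $\rho=\varepsilon$, part (b) matches Theorem 1(b) on its family up to a logarithm and a polynomial in $K$. For bounded densities, the optimal rate is thus $C/(\beta\varepsilon^3)$ up to these factors. Together, the theorems show that a bound on $C_q$ guarantees polynomial sample complexity exactly when $q>2$.

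## 5 Discussion

The target and the use of learned predictors to refine it are due to Lehnert et al. (2022), who build on the block splitting of Givan et al. (2003). Kiefer and Tang (2021) refine partitions of perturbed tabular Markov chains. They bound the error of the quotient and assess its size empirically. Abate et al. (2024) learn bisimulations of deterministic systems by checking candidates against a known model. Mustakim and Lehnert (2026) define abstractions with distribution-weighted errors and study how they generalize once they are available.

Polynomial guarantees for learning latent states are known for block MDPs (Du et al., 2019; Mhammedi et al., 2023). There, the distribution of the entire next observation depends only on the latent state and action, so every self-generated label has a representable conditional mean. A general bisimulation lacks this property. Amortila et al. (2024) learn self-predictive models under conditions stronger than realizability, and Jiang (2024) explains why directly minimizing a latent prediction loss is biased under stochastic dynamics. Jiang et al. (2015) select among nested abstractions with a guarantee on value loss. Xie and Jiang (2021) learn a near-optimal policy from a realizable value class under a bound on $C_\infty$, a coefficient going back to Munos (2003). Their method does not produce a bisimulation.

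Several of our tools have precedents. The function $G$ is an excess-mass functional (Polonik, 1995), and Lemma 1 below is the usual fast-rate argument for classification with a margin (Massart & Nédélec, 2006). Goel et al. (2025) also test a noise condition before trusting a classifier, in the setting of halfspaces. Hiding information in states that are never sampled twice is a technique used in the offline RL lower bounds of Foster et al. (2022) and Jia et al. (2024). Modi et al. (2020) show that a candidate set containing a bisimulation does not make online exploration easy. Theorem 2 concerns a different obstacle, since it asks only for accuracy on the data distribution and applies with just two candidates.

Some limitations remain. We assume that (3) is solved exactly and that $K$, $\beta$, and, in case (b), $q$ and $C$ are given. The output is compared in size with $\xi$-accurate clusterings, where $\xi$ is smaller than $\varepsilon$ by a factor $60K^2$. We have not optimized the powers of $K$, and we do not know whether $\ln|\mathcal H|$ must multiply $R$ in Theorem 1(b).

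## 6 Conclusion

A maximally compressed reward-predictive representation can be learned from finite exploratory data whenever the classifiers can represent it. In general MDPs, errors in self-generated labels force a sample complexity that is exponential in the number of latent states. A bounded transition-density moment of order above two stops these errors from compounding and makes the cost polynomial.

## Appendix A: Successor feature and reward-sequence errors

The SF temporal-difference error of a latent model at $(s,a)$ is
$$
\mathbf e_{c(s)}F_a-\big(\mathbf e_{c(s)}+\gamma P_c(s,a)F\big)=\gamma uF,
\qquad u=M_a(c(s),\cdot)-P_c(s,a).
$$
Because $F=\sum_{i\ge0}\gamma^i\overline M^i$ and $u=uF(I-\gamma\overline M)$,
$$
\frac{\gamma}{1+\gamma}\|u\|_1\le\|\gamma uF\|_1\le\frac{\gamma}{1-\gamma}\|u\|_1 .
$$

Now fix a start state $s$ and an action sequence. Let $\nu_t$ be the distribution of $c(s_t)$, and let $z_t$ be the probability that $s_t$ is not $\varepsilon$-accurate. Averaging (1) gives
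$$
\|\nu_{t+1}-\nu_tM_{a_t}\|_1\le\varepsilon+2z_t,
\qquad
|\mathbb E r_t-\nu_tw_{a_t}|\le\varepsilon+z_t .
$$
Stochastic matrices do not increase the $\ell_1$ norm of row vectors, so these errors add up. If $z_t\le\varepsilon$ for all times and action sequences, then for every $n$ and every $\gamma\in(0,1)$,
$$
\big|\mathbb E r_n-\mathbf e_{c(s)}M_{a_1}\cdots M_{a_{n-1}}w_{a_n}\big|\le3n\varepsilon,
\qquad
\|\psi(s,a)-\mathbf e_{c(s)}F_a\|_1\le\frac{3\gamma\varepsilon}{(1-\gamma)^2}.
$$
This applies to every start state in Proposition 1. It also applies to every accurate start state when $\rho\le\varepsilon/C_\infty$.

Alternatively, suppose $\mu$ is stationary for uniformly random actions. Then each $z_t$ averages to at most $\rho$. The SF error, averaged over $s\sim\mu$ and a uniform action, is therefore at most $\gamma(\varepsilon+2\rho)/(1-\gamma)^2$.

## Appendix B: Convergence proof

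**Definition 2 (Admissible budgets).** Let
$$
\Lambda(b)=\sup_{\mu(B)\le b}\ \mathbb E_{s\sim\mu,\,a\sim\pi}\big[(P(B\mid s,a)-\xi)_+\big].
$$
The budgets are *admissible* if $6Kb_K\le\rho$ and $\Lambda(b_{t-1})\le\beta\xi\eta_t/8$ for all $t\le K$.

We prove the guarantee for any admissible budgets and choose them at the end. The following invariant combines the two properties of Section 3.3.

**Property 1 (Approximate sub-clustering).** There is a surjection $g_t:[K^*]\to[t]$ such that the set $B_t=\{s:c_t(s)\ne g_t(c^*(s))\}$ has mass at most $b_{t-1}$.

For the next two lemmas, condition on the earlier batches and suppose Property 1 holds in round $t$. Write $\ell(s,a)=(P(B_t\mid s,a)-\xi)_+$, so that $\mathbb E\ell\le\beta\xi\eta_t/8$.

Define the *ideal mean* $m^*$ of a test with action $a$ as follows. For the reward label, $m^*(s)=w_a^*(c^*(s))$. For the label $\mathbf 1[c_t(s')=k]$,
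$$
m^*(s)=\sum_{z:\,g_t(z)=k}M^*_a(c^*(s),z).
$$
Replacing $c_t$ by $g_t\circ c^*$ changes an expected label by at most $P(B_t\mid s,a)$. Assumption 1 therefore gives
$$
\big|\mathbb E[y\mid s,a]-m^*(s)\big|\le2\xi+\ell(s,a). \tag{5}
$$
Each set $V(\theta)=\{m^*>\theta\}$ is a union of partitions of $c^*$ and so belongs to $\mathcal H$.

**Lemma 1 (Concentration).** *Fix an action $a$ and a set $E$. Let $X$ be a function of a transition with $|X|\le2$ that vanishes unless the action is $a$ and $s\in E$. Suppose $\mathbb E[X\mid s,a]\ge2\xi-2\ell(s,a)$ on $E$. With probability at least $1-e^{-D}$, the batch average of $X$ is at least $\beta\xi\mu(E)-\Delta_t$.*

*Proof.* Let $p\ge\beta\mu(E)$ be the probability that $s\in E$ and the action is $a$. Then $\mathbb EX\ge2\xi p-\beta\xi\eta_t/4$ and $\mathbb EX^2\le4p$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\mathbb Ee^{-\xi X/4}\le\exp\big(-\xi\,\mathbb EX/4+\xi^2p/4\big).
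$$
By independence and Markov's inequality, with probability at least $1-e^{-D}$ the average is at least $\mathbb EX-\xi p-4D/(\xi n_t)$. The choice of $n_t$ gives $4D/(\xi n_t)\le\beta\xi\eta_t/4$, and the claim follows. ∎

**Lemma 2 (Certification).** *With probability at least $1-\delta/K$, the following hold in round $t$.*

1. *For every test, each certified $\theta$ satisfies $\mu(U_\theta\,\triangle\,V(\theta))\le\eta_t$.*
2. *For every test, at most $3K$ thresholds in $\Theta$ are not certified.*
3. *Each set $c_t^{-1}(j)\cap U$ or $c_t^{-1}(j)\setminus U$ with $U\in\mathcal H$ is large if its mass is at least $4b_t$, and is not large if its mass is at most $b_t$.*

*Proof.* We apply Lemma 1 three times for every test, every $\theta\in\Theta$, and every $U\in\mathcal H$, and take a union bound at the end.

For the first claim, write $V_-=V(\theta-3\xi)$ and $V_+=V(\theta+3\xi)$. On transitions with action $a$, set
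$$
X=(\mathbf 1_{V_-}-\mathbf 1_U)(s)\,(y-\theta+\tau)+(\mathbf 1_{V_+}-\mathbf 1_U)(s)\,(y-\theta-\tau),
$$
and set $X=0$ otherwise. This variable can be nonzero only on three disjoint sets:

- On $V_+\setminus U$, we have $X=2(y-\theta)$ and $m^*>\theta+3\xi$.
- On $U\setminus V_-$, we have $X=2(\theta-y)$ and $m^*\le\theta-3\xi$.
- On $V_-\setminus V_+$, we have $X=7\xi\pm(y-\theta)$ and $|m^*-\theta|\le3\xi$.

In each case $|X|\le2$, and (5) gives a conditional mean of at least $2\xi-2\ell$. The union $E$ of the three sets contains $U\triangle V(\theta)$. Since $J$ is affine in the threshold, Lemma 1 yields
$$
\beta\xi\,\mu(U\triangle V(\theta))-\Delta_t\le J(V_-,\theta-\tau)+J(V_+,\theta+\tau)-2J(U,\theta).
$$
For $U=U_\theta$, the right side is at most the left side of (4), because $V_\pm\in\mathcal H$. If $\theta$ is certified, it follows that $\mu(U_\theta\triangle V(\theta))\le2\Delta_t/(\beta\xi)=\eta_t$.

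For the second claim, suppose $|m^*(s)-\theta|\ge10\xi$ at every state. For each $\theta'\in\{\theta-\tau,\theta+\tau\}$, set
$$
X=2(\mathbf 1_{V(\theta)}-\mathbf 1_U)(s)\,(y-\theta')
$$
on transitions with action $a$, and $X=0$ otherwise. By (5), Lemma 1 applies with $E=U\triangle V(\theta)$. Maximizing over $U$ gives $G(\theta')\le J(V(\theta),\theta')+\Delta_t/2$. Adding the two inequalities,
$$
G(\theta-\tau)+G(\theta+\tau)\le2J(V(\theta),\theta)+\Delta_t\le2G(\theta)+\Delta_t,
$$
so $\theta$ is certified. The function $m^*$ takes at most $K$ values, and each value is closer than $10\xi$ to at most three multiples of $7\xi$. This proves the second claim.

By the multiplicative Chernoff bounds, the third claim fails for a given set with probability at most $e^{-n_tb_t/3}\le e^{-D}$.

The number of events used is at most
$$
|\mathcal H|\Big(\frac{3|\mathcal A|(K+1)}{7\xi}+2K\Big)\le\frac{K|\mathcal A||\mathcal H|}{\xi}=\frac{\delta e^D}{K}.
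$$
A union bound completes the proof. ∎

**Proof of Theorem 1.** We show by induction that Property 1 holds in every round reached. The conclusions of Lemma 2 then hold in all these rounds with probability at least $1-\delta$.

**Base case.** For $t=1$, take $g_1\equiv1$. Then $B_1$ is empty.

**Induction hypothesis.** Property 1 and the conclusions of Lemma 2 hold in round $t$.

**Induction step.** Suppose a certified $\theta$ divides partition $j$ into two large sets. Set $g_{t+1}(z)=t+1$ if $g_t(z)=j$ and partition $z$ of $c^*$ lies in $V(\theta)$. Otherwise set $g_{t+1}(z)=g_t(z)$.

Then $c_{t+1}$ and $g_{t+1}\circ c^*$ agree outside $B_t\cup(U_\theta\triangle V(\theta))$, which has mass at most $b_{t-1}+\eta_t=b_t$. Both new partitions are large, so both have mass greater than $b_t$. Each therefore contains a state at which the two clusterings agree. Hence $j$ and $t+1$ lie in the range of $g_{t+1}$, and $g_{t+1}$ is surjective.

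In particular, a split is available only when $t+1\le K^*$. The algorithm thus returns in a round $t\le K^*$ in which no split is available, and its output equals $g_t\circ c^*$ outside a set of mass at most $b_{t-1}\le\rho$.

**Accuracy of the returned model.** Call a partition $z$ of $c^*$ *heavy* if its mass is at least $5b_t$. Fix a heavy $z$, let $j=g_t(z)$, and fix a test. Write $m^*(z)$ for the ideal mean on $z$.

If $\theta<m^*(z)$ is certified, then $c_t^{-1}(j)\cap U_\theta$ contains all of $z$ except for mass at most $b_t$, so it is large. If $\theta\ge m^*(z)$ is certified, then $c_t^{-1}(j)\setminus U_\theta$ is large for the same reason. Because no split is available, $c_t^{-1}(j)\cap U_\theta$ is then not large.

The value $v$ in Step 3 is therefore the largest certified threshold below $m^*(z)$, or $0$ if there is none. If $m^*(z)-v$ exceeded $(3K+2)\tau$, then $v+\tau,\dots,v+(3K+1)\tau$ would all be uncertified members of $\Theta$, contradicting Lemma 2. Thus
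$$
|v-m^*(z)|\le(3K+2)\tau\le28K\xi .
$$

For each action, the ideal means of the indicator tests form a probability vector. The vector of values $v$ is within $28K^2\xi$ of it in $\ell_1$, so $M_a(j,\cdot)$ is within $56K^2\xi$ of it. For $s$ in $z$, the vector $P_{c_t}(s,a)$ is within $\xi+2P(B_t\mid s,a)$ of the same probability vector.

Consider a state $s\notin B_t$ that lies in a heavy partition and has $P(B_t\mid s,a)\le2\xi$ for all $a$. Its reward error is at most $(28K+1)\xi\le\varepsilon$, and its transition error is at most $(56K^2+5)\xi\le\varepsilon$.

The states with $P(B_t\mid s,a)>2\xi$ for some action have mass at most $\mathbb E\ell/(\beta\xi)\le\eta_t/8$. The inaccurate states therefore have mass at most
$$
b_{t-1}+\eta_t/8+5Kb_t\le6Kb_K\le\rho .
$$

**Budgets for (a).** By (2), $\Lambda(b)\le2b$. Let $\Gamma=17/(\beta\xi)$ and $\eta_t=\rho\,\Gamma^{t-K}/(12K)$. Then $b_{t-1}\le\eta_t/(\Gamma-1)\le\beta\xi\eta_t/16$ and $b_K\le2\eta_K$, so the budgets are admissible. The number of transitions is
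$$
\sum_tn_t=O\Big(\frac{KD\,\Gamma^{K-1}}{\beta\xi^2\rho}\Big),
$$
which gives the stated bound.

**Budgets for (b).** For finite $q$, Hölder's inequality gives $\mathbb E[P(B\mid s,a)^q]\le C^q\mu(B)^{q-1}$. Since $(x-\xi)_+\le x^q/\xi^{q-1}$ for $x\ge0$, we obtain $\Lambda(b)\le C^q(b/\xi)^{q-1}$. Choose $\eta_t=b/K$ for all $t$, where
$$
b=\min\Big\{\frac{\rho}{6K},\ \Big(\frac{\beta\,\xi^q}{8K\,C^q}\Big)^{1/(q-2)}\Big\}.
$$
Then $\Lambda(b_{t-1})\le\Lambda(b)\le\beta\xi b/(8K)$, so the budgets are admissible. For $q=\infty$, take $b=\min\{\rho/(6K),\,\xi/C\}$ instead, for which $\Lambda(b)=0$. In both cases $\sum_tn_t=O(K^2D/(\beta\xi^2b))$. Substituting $\xi=\varepsilon/(60K^2)$ gives the stated bound. ∎

**Proof of Proposition 1.** We use the same induction with $B_t$ empty. By (5), $|\hat m-m^*|\le2\xi$ everywhere. Every certified threshold therefore has $U_\theta=V(\theta)$, and every threshold at distance at least $10\xi$ from all values of $m^*$ is certified. A split into two nonempty sets keeps $B_{t+1}$ empty and $g_{t+1}$ surjective. Since all nonempty sets are large, the accuracy argument applies to every partition of $c^*$ and leaves no exceptional state. ∎

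## Appendix C: Lower bound proof

### C.1 Construction

Let $L=K-1$ and $\lambda=3\varepsilon\le1/(8K)$. Fix $d\ge1$, a large integer $N$, and masses $p_1,\dots,p_K$ satisfying
$$
0<p_j\le\frac1{4K},\qquad \beta\lambda\,p_{j+1}\le p_j\ \ (j<K),\qquad p_K\ge24\rho. \tag{6}
$$
There are three kinds of states.

- The *relays* are $u_{j,i,\omega}$ for $j\in[L]$, $i\in[d]$, and $\omega\in\{0,1\}$. Each has mass $p_j/(2d)$.
- The *probes* are $h_{i,k,v}$ for $i\in[d]$, $k\in[N]$, and $v\in\{0,1\}$. Each has mass $p_K/(2dN)$. Probes with the same $i$ form a *group*, and those with the same $(i,k)$ form a *pair*.
- The *anchors* are $x_0,\dots,x_L$. Each of $x_1,\dots,x_L$ has mass $1/(4K)$. The remaining mass, at least $1/2$, is on $x_0$.

An MDP in the family is specified by bits $\sigma_i$ and $\zeta_{i,k}$. The *type* of probe $h_{i,k,v}$ is $v\oplus\zeta_{i,k}$. The target clustering $c_\sigma$ gives index $j\in[L]$ to $x_j$ and to the relays $u_{j,i,\sigma_i}$. It gives index $0$ to all other states. Let $\mathcal H$ consist of the unions of partitions of each $c_\sigma$, so that $|\mathcal H|\le2^{d+K}$.

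The behaviour policy selects $a_1$ with probability $\beta$ and $a_0$ otherwise. Action $a_0$ gives reward $0$ and draws the next state from a reset distribution $\nu$, defined below. Action $a_1$ gives a Bernoulli reward with mean $1/2+\lambda$ if $c_\sigma(s)=1$ and mean $1/2$ otherwise. Independently of the reward, it makes one of three moves.

- With probability $1-2\lambda$, it *resets* to $\nu$.
- With probability $\lambda$, it *descends*. For $j\ge2$, this takes $x_j$ to $x_{j-1}$ and $u_{j,i,\omega}$ to $u_{j-1,i,\omega}$. It takes every other state to $x_0$.
- With probability $\lambda$, it *jumps* to a uniform element of a two-state set. For a probe in group $i$ of type $\omega$, the set is $\{u_{L,i,\omega},x_0\}$ if $\omega=\sigma_i$, and $\{u_{L,i,\omega},x_L\}$ otherwise. For all other states it is $\{x_0,x_L\}$.

A descent takes index $j$ to $\max\{j-1,0\}$, and a jump reaches indices $0$ and $L$ with equal probability. Hence $c_\sigma$ is an exact bisimulation with $K$ partitions.

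To define $\nu$, let $\mu'$ be the measure of next states reached by descents and jumps when $s\sim\mu$ and $a\sim\pi$. Its total mass is $2\beta\lambda$. Averaged over a pair in group $i$, a jump is uniform on
$$
\{u_{L,i,0},\ u_{L,i,1},\ x_0,\ x_L\}. \tag{7}
$$
Thus $\mu'$ does not depend on $\sigma$ or $\zeta$. We have $\mu'\le\mu$ on relays by (6), and on anchors because $2\beta\lambda\le1/(4K)$. On probes, $\mu'=0$. Setting $\nu=(\mu-\mu')/(1-2\beta\lambda)$ gives a probability distribution with $\nu\le2\mu$ and makes $\mu$ stationary.

### C.2 Reduction to estimating rewards

Given a clustering $c$, set $\hat\sigma_i=0$ if $c(u_{L,i,0})=c(x_L)$, and $\hat\sigma_i=1$ otherwise.

**Lemma 3 (Decoding).** *Suppose $c$ is $(\varepsilon,\rho)$-predictive for some latent model and $\hat\sigma_i\ne\sigma_i$. Then no partition of $c$ contains $\varepsilon$-accurate probes of both types from group $i$.*

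*Proof.* Every anchor has mass greater than $\rho$ and is therefore accurate. The mean rewards of $x_1$ and $x_0$ differ by $\lambda>2\varepsilon$, so $c(x_1)\ne c(x_0)$. If $j\ge2$ and $c(x_{j-1})\ne c(x_0)$, then
$$
\|P_c(x_j,a_1)-P_c(x_0,a_1)\|_1=2\lambda>2\varepsilon,
$$
so $c(x_j)\ne c(x_0)$. By induction, $c(x_L)\ne c(x_0)$.

The two types of probes in group $i$ jump to the multisets of indices $\{c(u_{L,i,\sigma_i}),c(x_0)\}$ and $\{c(u_{L,i,1-\sigma_i}),c(x_L)\}$. These coincide only if $c(u_{L,i,\sigma_i})=c(x_L)$ and $c(u_{L,i,1-\sigma_i})=c(x_0)$, which would give $\hat\sigma_i=\sigma_i$. They therefore differ, and the vectors $P_c(\cdot,a_1)$ of the two types are at $\ell_1$ distance at least $\lambda>2\varepsilon$. No row of a latent model is within $\varepsilon$ of both. ∎

**Lemma 4 (Sample requirement).** *Let $N$ be sufficiently large in terms of the other parameters and $\bar K$. Consider any algorithm that uses $n\le d/(400\beta\varepsilon^2p_1)$ transitions. On some member of the family, it returns an $(\varepsilon,\rho)$-predictive clustering with at most $\bar K$ partitions with probability less than $3/4$.*

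*Proof.* We may assume that the output always has at most $\bar K$ partitions. Draw $\sigma$ and $\zeta$ uniformly. The data consist of independent stationary trajectories with $n$ transitions in total, which includes independent transitions as a special case. All $o(1)$ terms refer to $N\to\infty$ and are uniform over algorithms.

*The data reveal little about $\sigma$.* Let $Q_\sigma$ be the distribution of the data when every probe jumps uniformly to (7). Given $\sigma$, the actual data can be coupled with $Q_\sigma$ until a second transition starts in the same pair, because the type at the first visit is a fresh uniform bit. Probes are entered only through $\mu$ or $\nu$, and each gives any pair mass at most $1/N$. The coupling therefore fails with probability at most $n^2/N$.

Under $Q_\sigma$, the distribution $\mu$ is stationary and only the rewards depend on $\sigma$. Flipping $\sigma_i$ changes the rewards only under $a_1$ at $u_{1,i,0}$ and $u_{1,i,1}$, which have total mass $p_1/d$. The Kullback–Leibler divergence between the two Bernoulli distributions is at most $5\lambda^2$ in either direction. By the chain rule, the divergence between the two data distributions is at most
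$$
5\lambda^2n\beta p_1/d<1/8 .
$$
By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $\Pr(\hat\sigma_i\ne\sigma_i)\ge3/8-o(1)$ for each $i$. The fraction of wrong bits is at most $1$, so it exceeds $1/8$ with probability at least $2/7-o(1)$.

*The output cannot separate the types.* Fix a group, and let $N_{j,\omega}$ count its probes of type $\omega$ in output partition $j$. Condition on $\sigma$, the data, and the algorithm's randomness. The bits of pairs in which no transition starts remain independent and uniform. Such a pair contributes an independent random sign to $N_{j,0}-N_{j,1}$ if exactly one of its members is in partition $j$, and it contributes zero otherwise. At most $n$ other pairs exist. Bounding each sum of signs by its standard deviation and applying Cauchy–Schwarz gives
$$
\mathbb E\sum_j|N_{j,0}-N_{j,1}|\le2n+\sqrt{2\bar KN}.
$$
By Markov's inequality, with probability $1-o(1)$ this sum is at most $2N/3$ in every group. In that event $\sum_j\min\{N_{j,0},N_{j,1}\}\ge2N/3$, which is a third of the group.

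Both events occur together with probability at least $2/7-o(1)>1/4$. If the output were then $(\varepsilon,\rho)$-predictive, Lemma 3 would make at least a third of the probes inaccurate in more than an eighth of the groups. Their mass would exceed $p_K/24\ge\rho$, a contradiction. The average success probability over the family is therefore below $3/4$. ∎

### C.3 Choosing the masses

**Proof of Theorem 2.** We first bound $C_q$ when $d=1$. Resets contribute at most $2$ to the density $f$, and descents and jumps into anchors contribute at most $8K\lambda\le1$. Let $f'$ be the remaining part of the density.

The states that can descend or jump to a relay at level $j$ have total mass $p_{j+1}$. Each reaches a single such relay, of mass $p_j/2$, with probability at most $\lambda$ under $a_1$. Hence $C_q\le3+\|f'\|_q$, where
$$
\|f'\|_q^q\le\sum_{j=1}^{L}\beta p_{j+1}\,\frac{p_j}{2}\Big(\frac{2\lambda}{p_j}\Big)^q,
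\qquad
\|f'\|_\infty\le\max_{j\le L}\frac{2\lambda}{p_j}. \tag{8}
$$

For part (a), take $p_j=24\rho(\beta\lambda)^{K-j}$. These masses satisfy (6), and Lemma 4 gives the stated $n_0$. For $d=1$ and $q=2$, every summand in (8) equals $2\lambda$. Thus $C_2\le3+\sqrt{2\lambda L}\le4$.

For part (b), take $d=1$ and
$$
p_j=\min\Big\{\frac{2^{j-1}\kappa}{R},\ \frac1{4K}\Big\}.
$$
Since $C/\varepsilon\ge600K$, we have $\kappa/R\le1/(50K)$, so $p_1=\kappa/R$. Since $2^K\ge R$ and $\kappa\ge12$, we have $p_K=1/(4K)\ge24\rho$. Also $p_j\le p_{j+1}\le2p_j$, so (6) holds.

For finite $q$, inequality (8) gives
$$
\|f'\|_q^q\le K\beta(6\varepsilon)^q\,p_1^{2-q}=(C/2)^q .
$$
For $q=\infty$, it gives $\|f'\|_\infty\le6\varepsilon/p_1=C/2$. In both cases $C_q\le3+C/2\le C$, and Lemma 4 gives the stated $n_0$. ∎
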